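# Convergence Rates of Implicit Lyapunov Control for Pure and Mixed Quantum States

Claude

*Autonomous unpublished manuscript*

**Abstract**

Implicit Lyapunov control compensates for missing couplings in a closed quantum system by a perturbation that vanishes at the target. In this paper, its speed of convergence is studied. The internal Hamiltonian is assumed strongly regular, the target is diagonal, and the design functions are smooth with positive slope at zero. Let the system be generic for its coupling graph, which is connected and has diameter $D\ge2$. If the target has distinct eigenvalues, the squared error has exact order $t^{-1/(2D-2)}$ for all but a vanishing fraction of the nearby initial states. If the target is pure, an explicit choice of the imaginary mechanical quantity gives exact order $t^{-1/2}$ for almost every initial state in the basin of attraction, however large $D$ is. No admissible choice gives a better order, and other admissible choices can give a much worse one. The improvement is nonlinear, and it is proved by a volume argument on a center manifold. An upper bound is also obtained for targets of intermediate rank whose nonzero eigenvalues are distinct. Finally, an $N$-level ladder is worked out.

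## 1. Introduction

Lyapunov design is a standard way of generating control fields for closed quantum systems. A function of the state is made to decrease, and the limit set is located by LaSalle's invariance principle. That principle gives no information about the time needed to reach a prescribed accuracy. The known results can be grouped as follows.

I) A system is called ideal if i) its internal Hamiltonian is strongly regular and ii) every two levels are directly coupled. Convergence for ideal systems was analyzed by Mirrahimi, Rouchon and Turinici (2005), Altafini (2007), and Wang and Schirmer (2010). The last work shows that a stationary target with distinct eigenvalues is a hyperbolic sink, so convergence is exponential. It also shows that a center manifold appears when i) or ii) fails. Faster designs of non-implicit type were studied by Hou *et al.* (2012) and by Kuang, Dong and Petersen (2017).

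II) For non-ideal systems, Beauchard *et al.* (2007) added a state-dependent perturbation $\gamma$, defined by an implicit equation, which removes the degeneracy and vanishes at the target. The method was developed further by Zhao *et al.* (2009). Cong, Meng and Liu (2012) extended it to the Liouville equation, using the average value of an imaginary mechanical quantity $P$. Their design rule orders the eigenvalues of $P$ oppositely to the target populations. Where two populations are equal, it only asks that the eigenvalues differ.

The convergence results in II) are qualitative, and to our knowledge no rate is known for these implicit laws. This paper asks how fast the law of Cong, Meng and Liu converges, and whether the freedom left in their rule affects the answer.

We consider diagonal targets and systems that satisfy i) but not ii). Let $V$ be the Lyapunov function, which is comparable to the squared error. Suppose the perturbation restores all couplings, and that the weakest one between levels of unequal target population has size $\gamma^\kappa$, with $\kappa\ge1$. For smooth design functions with positive slope at zero, the following hold in the basin of attraction.

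a) Every trajectory satisfies $V=O(t^{-1/(2\kappa)})$. If the target has distinct eigenvalues, this is the exact order for all but a vanishing fraction of the nearby initial states.

b) Almost every trajectory satisfies $V\ge ct^{-1/2}$ for large $t$, and its control field has infinite energy.

c) Suppose the system is generic for its coupling graph and the nonzero target populations are distinct. For an explicit $P$, almost every trajectory satisfies $V=O(t^{-1/(2m)})$, where $m=\max(1,D_S)$ and $D_S$ is the largest graph distance between populated levels. For a pure target the order is therefore exactly $t^{-1/2}$, whatever $\kappa$ is.

d) For a pure target, another $P$ permitted by the same rule gives exact order $t^{-1/(2\kappa)}$ on a nonempty open set.

The effect in c) does not appear in the linearization: population descends through the empty levels by transitions whose rates are quadratic in the error. Our proof obtains an almost-everywhere statement from the sign of a divergence, an idea due to Rantzer (2001). The resulting condition on $P$ involves a graph Laplacian. Laplacian weights were used earlier in a different setting, stochastic feedback under non-demolition measurement, by Amini, Rouchon and Mirrahimi (2011) and by Cardona, Sarlette and Rouchon (2020).

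Section 2 states the model and the assumptions. Section 3 recalls the control laws and proves two lemmas on the closed loop. Section 4 establishes the rates and the design principle for $P$. Section 5 treats a ladder, and Section 6 concludes.

## 2. Description of Problem

Consider the $N$-level system

$$i\dot\rho=\Big[H_0+\sum_{k=1}^r u_kH_k,\ \rho\Big],\qquad H_0=\mathrm{diag}(\lambda_1,\dots,\lambda_N).\tag{1}$$

The target $\rho_f=\mathrm{diag}(p_1,\dots,p_N)$ is not a multiple of the identity. The state space is its unitary orbit $\mathcal O$, and "almost every" refers to the invariant volume on $\mathcal O$. An ordered pair $(j,l)$ with $p_j\ne p_l$ is called a *mode*.

**A1.** The frequencies $\omega_{jl}=\lambda_j-\lambda_l$, $j\neq l$, are pairwise distinct.

Fix a nonzero $\beta\in\mathbb R^r$ and put $B=\sum_k\beta_kH_k$. For small $\gamma$ there is an analytic unitary matrix $U_\gamma$, with $U_0=I$, such that $\Lambda(\gamma)=U_\gamma^H(H_0+\gamma B)U_\gamma$ is diagonal. Denote its Bohr frequencies by $\omega_{jl}(\gamma)$. Set $\hat H_k=U_\gamma^HH_kU_\gamma$, and let $h_{jl}(\gamma)\in\mathbb C^r$ be the column with components $(\hat H_k)_{jl}$.

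**A2.** No $h_{jl}$ with $j\ne l$ vanishes identically.

This says that the perturbed system is fully connected for small $\gamma>0$, as required by Cong, Meng and Liu (2012). The *order* $n_{jl}$ of a pair is defined by

$$h_{jl}(\gamma)=\gamma^{n_{jl}}\big(\eta_{jl}+O(\gamma)\big),\qquad \eta_{jl}=\bar\eta_{lj}\ne0.\tag{2}$$

A mode is *direct* if its order is zero, and *weak* otherwise. Let $\kappa$ be the largest order of a mode.

**A3.** The problem is degenerate, that is, $\kappa\ge1$.

Assumptions A1–A3 are in force throughout. The *coupling graph* $G$ joins $j\neq l$ when some $(H_k)_{jl}\ne0$. Its distance is denoted by $d(j,l)$ and its diameter by $D$.

**Proposition 1:** One has $n_{jl}\ge d(j,l)-1$, so A2 forces $G$ to be connected. For a given connected $G$ and given $\beta$, almost every choice of the $\lambda_j$ and of the $H_k$ with coupling graph $G$ satisfies

$$n_{jl}=d(j,l)-1\qquad\text{for all } j\ne l.\tag{3}$$

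**Proof:** The $j$-th column $\phi_j$ of $U_\gamma$ satisfies $(\lambda_j(\gamma)-\lambda_a)\phi_j(a)=\gamma(B\phi_j)(a)$. By induction on the distance, $\phi_j(a)=O(\gamma^{d(j,a)})$, which gives the inequality.

Put $d=d(j,l)$. By the same recursion, the coefficient of $\gamma^{d-1}$ in $\beta^Th_{jl}=\phi_j^HB\phi_l$ is the sum, over shortest paths $j=j_0,\dots,j_d=l$, of

$$B_{j_0j_1}\cdots B_{j_{d-1}j_d}\sum_{a=0}^{d-1}\ \prod_{b=1}^{a}\frac1{\lambda_j-\lambda_{j_b}}\prod_{b=a+1}^{d-1}\frac1{\lambda_l-\lambda_{j_b}}.\tag{4}$$

This is a rational function of the parameters. Let $B$ be supported on one such path, and put the interior energies above both end energies. Then all terms of the inner sum have the same sign. So the function is not identically zero, and its zero set has measure zero. □

The objective is to find the order of $\|\rho(t)-\rho_f\|^2$ as $t\to\infty$.

## 3. Control laws and closed-loop equations

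A matrix $P=\mathrm{diag}(P_1,\dots,P_N)$ is *admissible* if the $P_j$ are positive and distinct, and $p_j>p_l$ implies $P_j<P_l$. Put $P_\gamma=U_\gamma PU_\gamma^H$. The control laws of Cong, Meng and Liu (2012) are

$$\begin{gathered}u_k=\beta_k\gamma+v_k,\qquad \gamma=\theta\big(\mathrm{tr}\,P_\gamma(\rho-\rho_f)\big),\\ v_k=K_kf_k(y_k),\qquad y_k=i\,\mathrm{tr}([P_\gamma,H_k]\rho).\end{gathered}\tag{5}$$

Here $P$ is admissible, $K_k>0$, $\theta(0)=0$, $\theta(s)>0$ for $s>0$, and $sf_k(s)>0$ for $s\ne0$. As in that work, $\theta'$ is taken small enough for (5) to define a smooth function $\gamma(\rho)$ on $\mathcal O$. We assume that $\theta$ and the $f_k$ are smooth, with $\theta'(0)>0$ and $f_k'(0)>0$. This includes linear gains.

Multiplying $H_k$ by $(K_kf_k'(0))^{1/2}$, and dividing $u_k$ and $\beta_k$ by the same number, we may assume that $v=y+O(|y|^2)$. Below, $c$ and $C$ denote positive constants that may change from line to line, and $X\asymp Y$ means $cY\le X\le CY$.

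Define

$$\sigma=U_\gamma^H\rho U_\gamma,\qquad V=\mathrm{tr}\,P(\sigma-\rho_f),\qquad \varepsilon=\|\sigma-\rho_f\|.$$

Since $[P,\rho_f]=0$, one has $\mathrm{tr}(P_\gamma\rho_f)=\mathrm{tr}(P\rho_f)+O(\gamma^2)$. By (5) and the implicit function theorem, $\gamma$ is therefore a smooth function of $V$, with slope $\theta'(0)$ at zero. The differential of $\gamma(\rho)$ vanishes at $\rho_f$, so $\rho\mapsto\sigma$ is a local diffeomorphism there.

The entries $z=(\sigma_{jl})$ indexed by the modes, subject to $\sigma_{lj}=\bar\sigma_{jl}$, form a chart near $\rho_f$. We write $z_{<m}$ for the entries of order less than $m$, $x=z_{<1}$ for the direct ones, and $w$ for the weak ones. Expanding $e^X\rho_fe^{-X}$, with $X$ anti-Hermitian and supported on the modes, gives

$$\sigma_{jl}-p_j\delta_{jl}=\sum_{a:\,p_a\ne p_j}\frac{\sigma_{ja}\sigma_{al}}{p_a-p_j}+O(\varepsilon^3)\qquad\text{if }p_j=p_l.\tag{6}$$

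It follows that

$$V=V_2(z)+O(\varepsilon^3),\qquad V_2(z)=\sum_{p_j>p_l}\frac{P_l-P_j}{p_j-p_l}|\sigma_{jl}|^2.\tag{7}$$

Hence $V\asymp\gamma\asymp\varepsilon^2\asymp\|\rho-\rho_f\|^2$ near the target.

Differentiating $\sigma$ gives $\dot\sigma=-i[\Lambda+v\cdot\hat H,\sigma]-\dot\gamma[U_\gamma^HU_\gamma',\sigma]$. Thus $\dot V=-v\cdot y+O(\varepsilon)\dot\gamma$. Since $\gamma$ is a function of $V$, we obtain

$$\dot V=-(1+O(\varepsilon))|y|^2,\qquad \dot\sigma=-i\big[\Lambda(\gamma)+y\cdot\hat H+\Xi,\ \sigma\big],\tag{8}$$

where $\Xi$ is Hermitian and $|\dot\gamma|+\|\Xi\|=O(|y|^2)$. Moreover,

$$y=\sum_{j\ne l}i(P_l-P_j)\,\overline{h_{jl}(\gamma)}\,\sigma_{jl}.\tag{9}$$

All estimates are made in a small forward invariant neighborhood $\{V<s_0\}$ of the target. For $j\ne l$ put

$$\alpha_{jl}=\gamma^{n_{jl}}\sigma_{jl},\qquad \nu^2=\sum_{j\ne l}|\alpha_{jl}|^2.$$

Then

$$|y|\le C\nu\le C\varepsilon,\qquad \nu\ge c\,\gamma^{m-1}|z_{<m}|\quad(m\ge1).\tag{10}$$

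The first lemma measures the dissipation over a unit of time. It compares the damped motion with the undamped one, as in Haraux (1989).

**Lemma 1:** Let $W(\sigma)=\int_0^1V(\sigma(s))\,ds$, where $\sigma(s)$ is the closed-loop trajectory starting at $\sigma$. Then $cV\le W\le V$ and $-\dot W\asymp\nu^2$.

**Proof:** The first assertion follows from $-CV\le\dot V\le0$. By (8),

$$-\dot W=V(\sigma(0))-V(\sigma(1))\asymp\int_0^1|y|^2ds.$$

Let $\gamma_0=\gamma(0)$, and let $y^0(s)$ be the expression (9) with $\gamma=\gamma_0$ and with $\sigma_{jl}$ replaced by $e^{-i\omega_{jl}(\gamma_0)s}\sigma_{jl}(0)$. On $[0,1]$ we have $|\gamma(s)-\gamma_0|\le C\int_0^s|y|$. Duhamel's formula applied to (8) then gives

$$|y(s)-y^0(s)|\le C\int_0^s|y|.$$

This implies $\|y^0\|\le C\|y\|$ in $L^2(0,1)$, and Gronwall's inequality gives the reverse bound. By A1, the Gram matrix of the functions $e^{-i\omega_{jl}(\gamma_0)s}$ is uniformly positive definite for small $\gamma_0$. Since the $P_j$ are distinct, (2) yields $\|y^0\|^2\asymp\nu^2$. □

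The direct modes are damped at a rate of order one, and they filter the signal produced by the other pairs. Let $\mathcal W$ be the set of ordered pairs $j\ne l$ that are not direct modes. Define the Hermitian $r\times r$ matrix

$$M(\omega)=\sum_{(a,b)\text{ direct}}\frac{(P_b-P_a)(p_a-p_b)}{\omega_{ab}-\omega}\,\bar\eta_{ab}\eta_{ab}^T,$$

and for $(j,l)\in\mathcal W$ put

$$g_{jl}=i(P_l-P_j)\big(I-iM(\omega_{jl})\big)^{-1}\bar\eta_{jl},\qquad \mu_{jl}=\eta_{jl}^T\big(I+M(\omega_{jl})^2\big)^{-1}\bar\eta_{jl}.\tag{11}$$

These are well defined by A1. From $M(-\omega)=-\overline{M(\omega)}$ and $(I-iM)^{-1}=(I+iM)(I+M^2)^{-1}$, one gets

$$\mu_{jl}=\mu_{lj}>0,\qquad \mathrm{Re}\big(-i\eta_{jl}^Tg_{jl}\big)=(P_l-P_j)\mu_{jl}.\tag{12}$$

**Lemma 2:** There are a Hurwitz matrix $A$, a linear map $\ell$, and a vector $\tilde x$ differing from $x$ by a constant linear combination of the $\alpha_{jl}$, $(j,l)\in\mathcal W$, such that

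$$\begin{gathered}\dot{\tilde x}=A\tilde x+O(\varepsilon\nu),\qquad \dot\alpha_{jl}=-i\omega_{jl}\alpha_{jl}+O(\varepsilon\nu)\quad((j,l)\in\mathcal W),\\ y=\ell(\tilde x)+\sum_{\mathcal W}g_{jl}\alpha_{jl}+O(\varepsilon\nu).\end{gathered}\tag{13}$$

The linearization at the target is $\dot x=Ax$, $\dot w_{jl}=-i\omega_{jl}w_{jl}$.

**Proof:** By (8), for $j\ne l$,

$$\dot\sigma_{jl}=-i\omega_{jl}(\gamma)\sigma_{jl}+i(p_j-p_l)h_{jl}(\gamma)^Ty+O(\varepsilon\nu).\tag{14}$$

If $(j,l)\in\mathcal W$, then $p_j=p_l$ or $h_{jl}=O(\gamma)$. Together with $\dot\gamma=O(\nu^2)$, this gives the equation for $\alpha_{jl}$.

With $(a,b)$ running over the direct modes, set

$$\ell(x)=\sum i(P_b-P_a)\bar\eta_{ab}x_{ab},\qquad (Ax)_{ab}=-i\omega_{ab}x_{ab}+i(p_a-p_b)\eta_{ab}^T\ell(x),$$

$$\tilde x_{ab}=x_{ab}-\sum_{\mathcal W}\frac{(p_a-p_b)\,\eta_{ab}^Tg_{jl}}{\omega_{ab}-\omega_{jl}}\,\alpha_{jl}.$$

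Substitute into (9). The coefficient of $\alpha_{jl}$ becomes $iM(\omega_{jl})g_{jl}+i(P_l-P_j)\bar\eta_{jl}=g_{jl}$, which is the formula for $y$. Inserting this formula in (14), the terms in $\alpha_{jl}$ cancel from $\dot{\tilde x}_{ab}$. This proves (13). The linearization follows from (14), because $\alpha_{jl}=O(\varepsilon^2)$ on $\mathcal W$.

Along $\dot x=Ax$,

$$\frac d{dt}\sum\frac{P_b-P_a}{p_a-p_b}|x_{ab}|^2=-2|\ell(x)|^2.\tag{15}$$

An eigenvector whose eigenvalue has nonnegative real part must therefore satisfy $\ell(x)=0$. By A1 it then has only one nonzero component, which contradicts $\ell(x)=0$. So $A$ is Hurwitz. □

## 4. Convergence rate analysis

We begin with a bound that holds for every target and every admissible $P$.

**Theorem 1:** The target is asymptotically stable. Every trajectory in its basin of attraction $\mathcal B$ satisfies $V(t)=O(t^{-1/(2\kappa)})$.

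**Proof:** By (10) with $m=\kappa+1$, one has $\nu^2\ge c\gamma^{2\kappa}\varepsilon^2$. Lemma 1 gives $\dot W\le-cW^{2\kappa+1}$, and integration finishes the proof. □

**Remark 1:** Convergence from every initial state is stated by Cong, Meng and Liu (2012). It is not used here, and it cannot hold literally, because a flow on a closed manifold has no globally asymptotically stable equilibrium (Bhat & Bernstein, 2000).

However, $\mathcal B$ has full measure if $\sup|\theta'|$ is small enough, by the argument of Wang and Schirmer (2010). In that case $\rho\mapsto\sigma$ is a global diffeomorphism, $-\dot V\asymp v\cdot y$, and the perturbed system is ideal at every state other than $\rho_f$. By LaSalle's principle, $\sigma(t)$ tends to one of the finitely many diagonal states. At any such state other than $\rho_f$, identity (15) holds for the linearization, with the $p_j$ permuted and all modes direct. The quadratic form then takes negative values. So that equilibrium is hyperbolic and unstable, and its stable manifold has measure zero.

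Our lower bounds all come from the following alternative.

**Lemma 3:** Let $m\ge1$, and let $E$ be a smooth function near $\rho_f$ such that

$$|E|\le CV,\qquad E\ge cV-C|z_{<m}|^2,\qquad \dot E\ge-C\varepsilon\nu(\nu+\gamma^m).\tag{16}$$

Then there is an $L>0$ such that every trajectory starting sufficiently near $\rho_f$ satisfies one of the following:

i) $V(t)\ge ct^{-1/(2m)}$ for large $t$;

ii) $E\le LV^{3/2}$ for all $t\ge0$, and $V(t)=O(t^{-1/(2m-2)})$. For $m=1$ the last bound means exponential decay.

**Proof:** By the second inequality in (16), there is a $\delta>0$ such that $|z_{<m}|\ge c\varepsilon$ in the region $E\le2\delta W$. In this region, (10) gives $\nu\ge c\gamma^{m-1}\varepsilon\ge c\gamma^m$, so $\dot E\ge-C\varepsilon\nu^2$. By Lemma 1, for small $\varepsilon$ and large $L$ we have there

$$\frac d{dt}(E-2\delta W)\ge0,\qquad \frac d{dt}(E-LW^{3/2})\ge0,\qquad \dot W\le-cW^{2m-1}.\tag{17}$$

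If the trajectory lies in the region for all $t\ge0$, then $E-LW^{3/2}$ increases to zero, and ii) follows.

Otherwise $E>2\delta W$ at some time. By the first inequality in (17), $E\ge2\delta W$ at all later times. Then $Y=E-\delta W\asymp V$, and

$$\dot Y\ge c\nu^2-C\varepsilon\nu^2-C\varepsilon\gamma^m\nu\ge-C\varepsilon^2\gamma^{2m}\ge-CY^{2m+1}.$$

Integration gives i). □

**Theorem 2:** Let $P$ be any admissible matrix.

i) Suppose the $p_j$ are distinct. Then each trajectory in $\mathcal B$ either converges exponentially or satisfies $V(t)\asymp t^{-1/(2m)}$ for an integer $1\le m\le\kappa$. The order is $t^{-1/(2\kappa)}$ for all initial states in $\{V<s\}$ outside a subset of relative volume $O(s^{1/2})$, as $s\to0$. Under (3), $\kappa=D-1$.

ii) For every target, almost every trajectory in $\mathcal B$ satisfies $V(t)\ge ct^{-1/2}$ for large $t$, and $\int_0^\infty|u|^2dt=\infty$.

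**Proof:** We construct a function satisfying (16) in two cases: when the $p_j$ are distinct and $1\le m\le\kappa$, and when the target is arbitrary and $m=1$. The idea is to rotate away the more strongly coupled modes, one order at a time, and measure what remains.

For $q\ge1$, let $\mathfrak p_q$ be the space of Hermitian matrices supported on the modes of order less than $q$, and let $Z_q=\{z_{<q}=0\}\subset\mathcal O$. The map

$$\mathfrak p_q\times Z_q\to\mathcal O,\qquad(\xi,\zeta)\mapsto e^{-i\xi}\zeta e^{i\xi},$$

is a local diffeomorphism at $(0,\rho_f)$, because $[\xi,\rho_f]_{jl}=(p_l-p_j)\xi_{jl}$. Let $R_q(\sigma)=\zeta$ be the second component of its inverse. Define

$$\Phi=R_m\circ\cdots\circ R_1,\qquad E(\sigma)=|z(\Phi(\sigma))|^2.$$

The differential of $\Phi$ at $\rho_f$ deletes the coordinates $z_{<m}$. Hence

$$E=|z|^2-|z_{<m}|^2+O(\varepsilon^3),\tag{18}$$

which gives the first two inequalities in (16).

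For Hermitian $\xi$, write $D_\xi E=dE(\sigma)(-i[\xi,\sigma])$. This is linear in $\xi$ and is always $O(\varepsilon\|\xi\|)$. We split the Hamiltonian in (8) into four kinds of terms.

1) *Diagonal terms of $\Lambda+y\cdot\hat H$.* Each $R_q$ commutes with conjugation by diagonal unitaries, so these terms contribute zero.

2) *The term $\Xi$ and the modes of order at least $m$.* They contribute $O(\varepsilon\nu^2)$ and $O(\varepsilon\gamma^m\nu)$, respectively.

3) *A mode of order $n<m$, together with its transpose.* The corresponding term $\xi$ lies in $\mathfrak p_{n+1}$, and $\|\xi\|\le C\gamma^n\nu$. Take $\zeta\in Z_{n+1}$ and let $T=\{-i[\xi',\zeta]:\xi'\in\mathfrak p_{n+1}\}$. For $q\le n+1$, the map $R_q$ fixes $\zeta$, and $dR_q(\zeta)$ is a projection whose kernel lies in $T$. So $dR_q(\zeta)$ maps $T$ into $T$, and $dR_{n+1}(\zeta)$ annihilates $T$. Thus the smooth map $\sigma\mapsto d\Phi(\sigma)(-i[\xi,\sigma])$ vanishes on $Z_{n+1}$. By (10),

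$$|D_\xi E|\le C\varepsilon\|\xi\|\,|z_{<n+1}|\le C\varepsilon\nu^2.$$

4) *Off-diagonal terms with $p_j=p_l$.* In the cases considered, these occur only when $m=1$. Such a term $\xi$ commutes with $\rho_f$, so its flow acts linearly and isometrically on $z$. The remainder in (18) has gradient $O(\varepsilon^2)$. Therefore

$$|D_\xi E|\le C\nu\,(\varepsilon|x|+\varepsilon^3)\le C\varepsilon\nu(\nu+\gamma).$$

This proves (16).

For i), consider a trajectory in $\mathcal B$, and let $m\le\kappa$ be the largest integer for which alternative i) of Lemma 3 holds. The matching upper bound comes from Theorem 1 if $m=\kappa$, and from alternative ii) for $m+1$ otherwise. If there is no such $m$, convergence is exponential.

If the order is not $t^{-1/(2\kappa)}$ and $V(0)<s$, then Lemma 3 and (18) give $|z|^2-|z_{<\kappa}|^2\le Cs^{3/2}$ at $t=0$. This confines at least one complex coordinate to a disc of area $O(s^{3/2})$, instead of order $s$. The volume estimate follows.

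For ii), Lemma 3 with $m=1$ gives the lower bound unless convergence is exponential. Exponentially convergent trajectories lie in the strong stable manifold of $\rho_f$. By Lemma 2 and A3, this manifold has positive codimension, so it has measure zero. Finally, $v\in L^2(0,\infty)$ by (8), while $\gamma\ge ct^{-1/2}$. Hence $u=\beta\gamma+v\notin L^2(0,\infty)$. □

When some populations are equal, almost every trajectory can be much faster than Theorem 1 suggests. For a weak mode $(a,l)$ define

$$\Delta(a,l)=\sum_{\substack{j\ne l:\ p_j=p_l,\\ n_{jl}=0,\ n_{aj}\ge1}}\mu_{jl}(P_l-P_j).\tag{19}$$

This is a weighted graph Laplacian of $P$, taken among the levels with the same population as $l$. Put

$$\kappa_P=\max\Big(\{1\}\cup\{n_{al}:\ (a,l)\text{ weak},\ p_a>p_l,\ \Delta(a,l)\le\Delta(l,a)\}\Big).$$

**Theorem 3:** For every admissible $P$, almost every trajectory in $\mathcal B$ satisfies $V(t)=O(t^{-1/(2\kappa_P)})$.

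**Proof:** We use the reduction theorem (Shilnikov *et al.*, 1998, Chapter 5). Suppose an equilibrium of a smooth vector field has no eigenvalue with positive real part. Then, for each finite $q\ge2$, it has a local center manifold of class $C^q$. Moreover, there is a $C^1$ submersion from a neighborhood onto this manifold that maps trajectories to trajectories. A trajectory that stays in the neighborhood approaches its image exponentially fast.

The preimage of a null set under a submersion is null, and every point of $\mathcal B$ enters the neighborhood at some integer time. It therefore suffices to prove the theorem on the center manifold. By Lemma 2, this manifold is a graph $x=\chi(w)=O(|w|^2)$, which we take of class $C^5$. Regard $w$ as a Hermitian matrix with zeros outside the weak modes, and write the reduced system as $\dot w=F(w)$.

**Proposition 2:** There is a real quadratic form $Q(w)$ such that, along the reduced system,

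$$\mathrm{div}\,F=2\sum_{\substack{(a,l)\text{ weak}\\ p_a>p_l}}\frac{\Delta(a,l)-\Delta(l,a)}{p_a-p_l}\,|w_{al}|^2+\dot Q+O(|w|^3).\tag{20}$$

**Proof:** On the center manifold, $\nu=O(|w|^2)$ and $\tilde x=O(|w|^2)$. Let $\tilde x_2(w)$ be the quadratic Taylor term of $\tilde x$. By (13), when $\tilde x_2$ is evaluated along the linear flow $w_{jl}e^{-i\omega_{jl}t}$, it solves $\dot{\tilde x}_2=A\tilde x_2$. This solution is bounded on $\mathbb R$, and $A$ is Hurwitz, so $\tilde x_2=0$.

By (13) and (6), it follows that $y=y_2(w)+O(|w|^3)$, where

$$y_2(w)=\sum_{\substack{j\ne l:\ p_j=p_l,\\ n_{jl}=0}}g_{jl}\sum_a\frac{w_{ja}w_{al}}{p_a-p_l}.\tag{21}$$

The inner sum runs over those $a$ for which both $(a,j)$ and $(a,l)$ are weak modes. For a weak mode $(a,b)$ one has $h_{ab}^Ty=O(|w|^4)$. So (8) gives

$$F_{ab}(w)=-i\big(\omega_{ab}+\omega_{ab}'(0)\theta'(0)V_2(w)\big)w_{ab}+\sum_ky_{2,k}(w)\,(L_kw)_{ab}+O(|w|^4),$$

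where $L_kw$ is the orthogonal projection of $-i[H_k,w]$ onto the weak modes.

The first term has zero divergence, because $V_2$ depends only on the moduli $|w_{ab}|$. Each $L_k$ is skew-symmetric for the Hilbert–Schmidt product, and so has zero trace. Hence

$$\mathrm{div}\,F=\sum_kdy_{2,k}(w)(L_kw)+O(|w|^3).$$

By A1, every quadratic monomial in $w$ other than the $|w_{ab}|^2$ has a nonzero frequency under the linear flow. Up to $O(|w|^3)$, it is therefore the time derivative of a multiple of itself. These monomials give the term $\dot Q$.

It remains to collect the terms $|w_{ab}|^2$. The coefficient of $w_{la}$ in $(L_kw)_{ja}$ is $-i(H_k)_{jl}$, and the coefficient of $w_{aj}$ in $(L_kw)_{al}$ is $i(H_k)_{jl}$. With the ranges of summation of (21), these terms add up to

$$\sum_{j,l}\sum_a\big(-i\eta_{jl}^Tg_{jl}\big)\,\frac{|w_{al}|^2-|w_{aj}|^2}{p_a-p_l}.$$

This sum is real, so by (12) the first factor may be replaced by $(P_l-P_j)\mu_{jl}$. Exchanging $j$ and $l$ in the terms containing $|w_{aj}|^2$ gives $2\sum\Delta(a,l)|w_{al}|^2/(p_a-p_l)$, summed over all weak modes. Grouping $(a,l)$ with $(l,a)$ gives (20). □

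We now finish the proof of Theorem 3. Put $m=\kappa_P$. Every mode of order greater than $m$ has a positive coefficient in (20). Every other weak mode satisfies $|w_{al}|^2\le\gamma^{-2m}\nu^2$. By Lemma 1, near the target,

$$\mathrm{div}\,F\ \ge\ cV+\dot Q-C\gamma^{-2m}\nu^2\ \ge\ cV+\dot Q+CW^{-2m}\dot W.\tag{22}$$

Let $\mathcal U$ be the part of the center manifold where $V<s_0$, and let $J_t(w)=\exp\int_0^t\mathrm{div}\,F\,ds$ be the Jacobian of the reduced flow. Since $\mathcal U$ is forward invariant, $\int_{\mathcal U}J_t\,dw\le\mathrm{vol}\,\mathcal U$ for all $t\ge0$. Therefore $\sum_{n\ge1}n^{-2}J_n(w)<\infty$ for almost every $w$. For such $w$, we have $\log J_n\le2\log n$ for large $n$.

Integrate (22) over $[0,n]$. Since $V$ is nonincreasing and $Q$ is bounded,

$$c\,nV(n)\le2\log n+C+CV(n)^{1-2m}.$$

So for each large $n$, either $V(n)\le C(\log n)/n$ or $V(n)^{2m}\le C/n$. In both cases $V(n)\le Cn^{-1/(2m)}$. Monotonicity extends this bound to real $t$. □

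Theorem 3 leads to a design principle for the imaginary mechanical quantity: on the empty levels, $P$ should be an increasing and strongly concave function of the distance from the populated levels. Let

$$S=\{j:p_j>0\},\qquad D_S=\max_{a,b\in S}d(a,b),\qquad d_l=\min_{a\in S}d(a,l).$$

**Theorem 4:** Assume (3), and suppose the nonzero $p_j$ are distinct. On $S$, choose values $P_j\in(0,1)$ ordered oppositely to the $p_j$. Outside $S$, choose distinct values $P_l$ sufficiently close to $3-\tau^{d_l}$, where $\tau>0$ is sufficiently small. Then almost every trajectory in $\mathcal B$ satisfies

$$V(t)=O\big(t^{-1/(2\max(1,D_S))}\big).$$

If $D_S\le1$, and in particular if the target is pure, almost every trajectory in $\mathcal B$ satisfies $V(t)\asymp t^{-1/2}$.

**Proof:** The weights $\mu_{jl}$ in (11) are positive and continuous in $P$. So they lie in some interval $[\mu_-,\mu_+]\subset(0,\infty)$ for all $P$ with entries in $[0,3]$. Take $\tau<\mu_-/(\mu_-+N\mu_+)$, and first let $P_l=3-\tau^{d_l}$ exactly.

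Consider a mode with $p_a>p_l$ and $n_{al}>\max(1,D_S)$. Then $a\in S$, and $\Delta(l,a)=0$ because $p_a$ is a simple eigenvalue. By (3), $d(a,l)\ge3$ and $d_l\ge d(a,l)-D_S\ge2$. Hence every neighbor $j$ of $l$ is an empty level with $n_{aj}\ge1$, so all neighbors appear in (19). One of them has $d_j=d_l-1$, and all of them satisfy $P_l-P_j\ge-\tau^{d_l}$. Therefore

$$\Delta(a,l)\ge\mu_-\big(\tau^{d_l-1}-\tau^{d_l}\big)-N\mu_+\tau^{d_l}>0.$$

These finitely many strict inequalities persist when the $P_l$ are moved slightly to make them distinct. The resulting $P$ is admissible and has $\kappa_P\le\max(1,D_S)$. Theorem 3 gives the upper bound, and Theorem 2 ii) gives the lower bound. □

Admissibility alone does not give this improvement.

**Theorem 5:** Let $\rho_f=|1\rangle\langle1|$, and let $\Gamma=\{j\neq1:n_{1j}=\kappa\}$. Suppose $P$ is admissible and $P_j<P_l$ whenever $j\in\Gamma$ and $l\notin\Gamma\cup\{1\}$. Then $V(t)\asymp t^{-1/(2\kappa)}$ on a nonempty open set of initial states whose closure contains $\rho_f$.

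**Proof:** Put $E_0=\sum_{j\in\Gamma}\sigma_{jj}$ and differentiate it using (8). The exchanges inside $\Gamma$ cancel, and the exchanges with level 1 are $O(\varepsilon\gamma^\kappa\nu)$. Thus

$$\dot E_0=2\,\mathrm{Re}\sum_{j\in\Gamma}\ \sum_{l\notin\Gamma\cup\{1\}}\big(-i\eta_{jl}^Ty\big)\,\alpha_{lj}+O\big(\varepsilon\nu(\nu+\gamma^\kappa)\big).$$

All pairs $(j,l)$ in this sum belong to $\mathcal W$. Substitute the formula for $y$ from (13). By (12), the term $g_{jl}\alpha_{jl}$ contributes $2\mu_{jl}(P_l-P_j)|\alpha_{jl}|^2\ge0$.

The remaining terms are linear in the products $\alpha_{ab}\alpha_{lj}$, with $(a,b)\in\mathcal W\setminus\{(j,l)\}$, and $\tilde x\,\alpha_{lj}$. By (13), up to $O(\varepsilon\nu^2)$ their derivatives are

$$-i(\omega_{ab}-\omega_{jl})\,\alpha_{ab}\alpha_{lj}\qquad\text{and}\qquad(A+i\omega_{jl}I)\,\tilde x\,\alpha_{lj}.$$

Both multipliers are invertible. Hence the remaining terms equal $\dot Q_0+O(\varepsilon\nu^2)$ for a smooth real function $Q_0=O(\nu^2)$.

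Put $E=E_0-Q_0$. By (6), $\nu^2\le C(|x|^2+\varepsilon^4)$ and

$$E=\sum_{j\in\Gamma}|\sigma_{1j}|^2+O(|x|^2+\varepsilon^3).$$

So $E$ satisfies (16) with $m=\kappa$. The open set $\{E>LV^{3/2}\}$ contains every point with $z_{<\kappa}=0$ and $z$ nonzero and sufficiently small. On this set, Lemma 3 gives the lower bound and Theorem 1 gives the upper bound. □

## 5. An example

Let $N\ge4$ and $r=1$, and consider the ladder

$$H_0=\mathrm{diag}(2,4,\dots,2^N),\qquad H_1=B=\sum_{j=1}^{N-1}\big(|j\rangle\langle j+1|+|j+1\rangle\langle j|\big),$$

with $v=y$ and $\theta$ linear with a small positive slope. The differences $2^j-2^l$ are distinct, so A1 holds. For $j<l$, the ratio of consecutive terms in (4) is $(2^l-2^b)/(2^j-2^b)<-1$, where $j<b<l$. An alternating sum with strictly increasing moduli is nonzero, so $n_{jl}=|j-l|-1$.

Take $P_j=2-2^{1-j}$ and the ground state $\rho_f=|1\rangle\langle1|$. Then $M(\omega)=\omega/(4-\omega^2)$. For $j\ge2$ we have $|\omega_{j,j+1}|\ge4$, so $9/10\le\mu_{j,j+1}\le1$. For $l\ge4$,

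$$\Delta(1,l)\ge\tfrac9{10}\,2^{1-l}-2^{-l}>0,$$

and hence $\kappa_P=1$. The same $P$ is admissible for the Gibbs state at any finite positive temperature. Theorems 2, 3 and 5 give the following orders, where the initial state is always unitarily equivalent to the target.

| Target | Choice of $P$ | Initial states | Order of $V(t)$ |
|---|---|---|---|
| Ground state | $P_j=2-2^{1-j}$ | almost all in $\mathcal B$ | $t^{-1/2}$ |
| Ground state | same values, with $P_2,\dots,P_N$ reversed | a nonempty open set | $t^{-1/(2N-4)}$ |
| Gibbs state | $P_j=2-2^{1-j}$ | all but a vanishing fraction near $\rho_f$ | $t^{-1/(2N-4)}$ |

For $N=10$, reaching $V\le s$ takes a time of order $s^{-2}$ in the first row, and of order $s^{-16}$ in the other two.

## 6. Conclusion

Convergence rates have been obtained for implicit Lyapunov control with a strongly regular internal Hamiltonian, missing couplings and a diagonal target. For generic systems, the diameter of the coupling graph sets the rate near a target with distinct eigenvalues. For a pure target, a concave choice of the imaginary mechanical quantity removes this dependence and attains the best possible almost-everywhere order, $t^{-1/2}$.

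Three points are not settled here. For intermediate ranks with $D_S\ge2$, Theorem 4 is only an upper bound. The faster trajectories in Theorem 2 i) are shown to have density zero at the target, but not measure zero. Finally, systems with coinciding Bohr frequencies are not covered.
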